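\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ab}{\bar{\alpha}}

\begin{document}

\title[The exact stepsize range of decentralized gradient descent]
{The exact stepsize range for boundedness of decentralized gradient descent with nonconvex local costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 65K10, 90C26}
\keywords{Decentralized gradient descent, uniform boundedness, nonconvex costs, stepsize threshold}

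\begin{abstract}
We ask for which stepsizes the iteration
\[
x_i(t+1)=\sum_{j=1}^m w_{ij}x_j(t)-\alpha(t)\nabla f_i(x_i(t))
\]
stays bounded when the costs $f_i$ are $L$-smooth but not convex. A theorem of Choi gives a range under two hypotheses: a penalized cost is strongly convex, and the stepsize is non-increasing. We prove that, on the same range, strong convexity can be replaced by coercivity, or else monotonicity can be removed. A counterexample shows that one cannot do both. Next, let the average cost be $\mu$-strongly convex and the local costs be $\ell$-weakly convex. We show that all non-increasing stepsizes with $\alpha(0)<\mu(1-\lambda_2)/(\ell L)$ and $\alpha(0)\le(1+\lambda_m)/L$ give bounded iterates, where $\lambda_2$ and $\lambda_m$ are the second largest and the smallest eigenvalues of the mixing matrix. Both bounds are exact, including their endpoints. We also obtain an explicit range for arbitrary stepsize sequences.
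\end{abstract}

\maketitle

\section{Introduction}

Suppose that $m\ge2$ agents cooperate to solve
\begin{equation}\label{prob}
\min_{x\in\R^n} f(x):=\frac1m\sum_{i=1}^m f_i(x),
\end{equation}
and that agent $i$ has access to the cost $f_i$ alone. In the decentralized gradient descent (DGD) of Nedi\'c--Ozdaglar \cite{NO}, the agents update their states by
\begin{equation}\label{dgd}
x_i(t+1)=\sum_{j=1}^m w_{ij}x_j(t)-\alpha(t)\nabla f_i(x_i(t)),\qquad \alpha(t)>0.
\end{equation}
Throughout, each $f_i$ is $L$-smooth, that is, $\nabla f_i$ is $L$-Lipschitz. The matrix $W=(w_{ij})$ is symmetric and doubly stochastic, its diagonal is positive, and its graph is connected. Its eigenvalues then satisfy $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_m>-1$. We put
\[
\beta=\max\{\lambda_2,-\lambda_m\},\qquad \alpha_L=\frac{1+\lambda_m}{L},\qquad
\ab=\sup_{t\ge0}\alpha(t),\qquad V=\sum_{t\ge0}|\alpha(t+1)-\alpha(t)|.
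\]
We write $\bx=(x_1,\dots,x_m)\in\R^{mn}$, use the Euclidean norm, and denote $W\otimes I_n$ again by $W$. Following Yuan--Ling--Yin \cite{YLY}, we set
\[
\bF(\bx)=\sum_{i=1}^m f_i(x_i),\qquad Q(\bx)=\frac12\langle\bx,(I-W)\bx\rangle,\qquad G_\alpha=\alpha\bF+Q.
\]
Then \eqref{dgd} reads $\bx(t+1)=T_{\alpha(t)}\bx(t)$, where
\begin{equation}\label{T}
T_\alpha\bx=W\bx-\alpha\nabla\bF(\bx)=\bx-\nabla G_\alpha(\bx).
\end{equation}

\begin{defn}
The sequence \eqref{dgd} is \emph{uniformly bounded} if $\sup_t\|\bx(t)\|<\infty$. A function is \emph{coercive} if it tends to $+\infty$ at infinity.
\end{defn}

Several convergence theorems for DGD take boundedness as an input. For strongly convex $f$, Choi--Kim \cite{CK} derive the rate $O(t^{-p})$ for suitable stepsizes $a/(t+w)^p$ once the iterates are known to be bounded. For coercive nonconvex $f_i$, Zeng--Yin \cite{ZY} treat constant stepsizes below $\alpha_L$, but for decreasing stepsizes they assume that $\nabla\bF(\bx(t))$ is bounded. For convex $f_i$, the bound $\alpha_L$ on a constant stepsize goes back to \cite{YLY}. More recent analyses include the contraction approach of Larsson--Michelusi \cite{LM} for strongly convex costs, and the Kurdyka--{\L}ojasiewicz approach of Qiu--Ma--Li--Milzarek \cite{QMLM} for vanishing stepsizes.

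For local costs that may be nonconvex and unbounded below, the best stepsize ranges known to us are the following two.

\begin{thm}[{\cite[Section 4]{CK}}]\label{thm-CK}
Let $f$ be $\mu$-strongly convex. A non-increasing stepsize with
$\alpha(0)<\frac{\mu(1-\beta)}{L(L+2\mu)}$
gives a uniformly bounded sequence. If $L>2\mu$, there is an example with two agents that diverges for constant stepsizes
$\alpha>\frac{\mu(1-\beta)}{L(L-2\mu)}$.
\end{thm}

\begin{thm}[{\cite[Theorem 1.6]{C}}]\label{thm-C}
Let $G_{\alpha_0}$ be strongly convex for some $\alpha_0>0$. A non-increasing stepsize with $\alpha(0)\le\min\{\alpha_L,\alpha_0\}$ gives a uniformly bounded sequence.
\end{thm}

In \cite{C} the function $\bF$ is printed with a factor $1/m$. The proof there rests on \eqref{T}, which requires the normalization above, and we read the theorem in this way.

Theorem \ref{thm-C} is well suited to quadratic costs. Otherwise its hypothesis can fail for every $\alpha_0$, even when $f$ is strongly convex. For example, let $m=2$ and
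\[
f_1(x)=\tfrac\mu2x^2+2\mu\cos x,\qquad f_2(x)=\tfrac\mu2x^2-2\mu\cos x .
\]
Then $f(x)=\frac\mu2x^2$, but the second derivative of $G_\alpha$ at $(0,\pi)$ in the direction $(1,1)$ is $-2\alpha\mu<0$. This leads to two questions.

\medskip
\noindent\textbf{Question 1:} \emph{Are the convexity of $G_{\alpha_0}$ and the monotonicity of the stepsize needed in Theorem \ref{thm-C}?}

\medskip
\noindent\textbf{Question 2:} \emph{If only the average cost is strongly convex, what is the exact range of the stepsize?}
\medskip

Our first result contains Theorem \ref{thm-C} and removes each of its two hypotheses in turn, with no loss in the range.

\begin{thm}\label{main1}
Let $\alpha_0>0$ and $\ab\le\min\{\alpha_L,\alpha_0\}$. For every initial state, the sequence $\{\bx(t)\}$ is uniformly bounded in each of the following cases:
\begin{enumerate}
\item $G_{\alpha_0}$ is coercive and the stepsize is non-increasing;
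\item $G_{\alpha_0}$ is coercive, $V<\infty$ and $\ab<\alpha_0$;
\item $G_{\alpha_0}$ is strongly convex, with no further condition on the stepsize.
\end{enumerate}
\end{thm}

In (1) and (2), none of the functions $f_i$, $f$, $G_{\alpha_0}$ has to be convex. If every $f_i$ is coercive, then so is every $G_\alpha$. Applying (1) from a large time on, we see that the bounded gradient hypothesis in \cite[Theorem 2]{ZY} follows from the other hypotheses there.

For Question 2 we keep track of the amount of nonconvexity. For $0<\mu<L$ and $0\le\ell\le L$, let $\mathcal S(\mu,\ell,L)$ be the class of $L$-smooth costs $(f_1,\dots,f_m)$, in any dimension $n$, such that
\[
f\text{ is $\mu$-strongly convex},\qquad f_i+\tfrac\ell2\|\cdot\|^2\text{ is convex for each }i.
\]
The case $\ell=0$ is that of convex local costs. For $\ell=L$ the second condition is automatic, and we recover the setting of Theorem \ref{thm-CK}. Let $x_*$ be the solution of \eqref{prob} and $\bx_*=(x_*,\dots,x_*)$. Define
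\[
\alpha_*=\frac{\mu(1-\lambda_2)}{\ell L}\in(0,\infty],\qquad
\alpha_\sharp=\frac{\mu(1+\lambda_m)}{\ell L+\mu(L-\ell)}\le\alpha_L .
\]

\begin{thm}\label{main2}
Let $(f_1,\dots,f_m)\in\mathcal S(\mu,\ell,L)$.
\begin{enumerate}
\item If $\ab<\alpha_*$, $\ab\le\alpha_L$ and $V<\infty$, then $\{\bx(t)\}$ is uniformly bounded. The condition $V<\infty$ holds for every non-increasing stepsize.
\item If $\ab<\min\{\alpha_*,\alpha_\sharp\}$, then, with no further condition on the stepsize,
\begin{equation}\label{onestep}
\|\bx(t+1)-\bx_*\|\le(1-\kappa\alpha(t))\|\bx(t)-\bx_*\|+\alpha(t)\|\nabla\bF(\bx_*)\|.
\end{equation}
Here $\kappa$ is the root in $(0,\mu)$ of
\begin{equation}\label{kappa}
\gamma(\mu-\kappa)=\ab(L-\kappa)(\ell+\kappa),\qquad
\gamma=\min\{1-\lambda_2,\ 1+\lambda_m-\ab(L-\ell)\}.
\end{equation}
In particular $\|\bx(t)-\bx_*\|\le\max\{\|\bx(0)-\bx_*\|,\ \|\nabla\bF(\bx_*)\|/\kappa\}$ for all $t$.
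\end{enumerate}
\end{thm}

Since $\min\{\alpha_*,\alpha_\sharp\}\ge\frac{\mu(1-\beta)}{L(\ell+\mu)}$, both ranges exceed that of Theorem \ref{thm-CK} by a factor of at least $(L+2\mu)/(\ell+\mu)$. This factor is always larger than one, and it is large when $\ell,\mu\ll L$. As $\ell\to0$, both bounds tend to the bound $\alpha_L$ of the convex case.

The next theorem gives the converse statements. We call $W$ \emph{vertex-transitive} if the permutations $\pi$ with $w_{\pi(i)\pi(j)}=w_{ij}$ for all $i,j$ act transitively on the agents.

\begin{thm}\label{main3}\leavevmode
\begin{enumerate}
\item Let $W$ be vertex-transitive and let $d$ be the multiplicity of $\lambda_2$. Suppose that $\ell>0$ and $\ell+\mu\le d(L-\mu)$. For each constant stepsize $\alpha\ge\alpha_*$ there are quadratic costs in $\mathcal S(\mu,\ell,L)$ for which the sequence starting at $0$ is unbounded.
\item There are absolute constants $c_0,C_0>0$ with the following property. Let $m=n=2$, $\lambda_m\le-1/2$ and $0<\mu\le c_0L$. Then there are $L$-smooth costs with $f(x)=\frac\mu2\|x\|^2$, an initial state, and stepsizes
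\[
0<\alpha(t)\le C_0\,\frac{\mu(1+\lambda_m)}{L^2}
\]
for which the sequence is unbounded.
\end{enumerate}
\end{thm}

Part (1) covers equally weighted cycles with $m\ge3$ whenever $L\ge3\mu$. For all $\mu<L$ and $\beta\in[0,1)$, it also covers $W=\beta I+\frac{1-\beta}{m}\mathbf 1\mathbf 1^T$ with $m$ large. Recall too that a constant stepsize $\alpha>\alpha_L$ fails on every network: for $f_i=\frac L2\|\cdot\|^2$, the map $T_\alpha$ has the eigenvalue $\lambda_m-\alpha L<-1$ (compare \cite{YLY}). We draw three conclusions.

\begin{enumerate}
\item[(a)] Under the hypotheses of Theorem \ref{main3}(1), all non-increasing stepsizes with supremum $\ab$ give bounded sequences throughout $\mathcal S(\mu,\ell,L)$ \emph{if and only if} $\ab<\alpha_*$ and $\ab\le\alpha_L$. When $\alpha_*\le\alpha_\sharp$, the same holds for arbitrary stepsizes. For $\ell=L$ this last condition is $\lambda_2+\lambda_m\ge0$.
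\item[(b)] In terms of $\mu,L,\beta$ alone, the exact threshold is $\mu(1-\beta)/L^2$, for monotone and for arbitrary stepsizes. This closes the gap in Theorem \ref{thm-CK}.
\item[(c)] If $1+\lambda_m$ and $\mu/L$ are small, the stepsizes of Theorem \ref{main3}(2) satisfy $\ab<\min\{\alpha_*,\alpha_L\}$ with $\ell=L$. We will see that $G_{\alpha_0}$ is coercive for all $0<\alpha_0<\alpha_*$. Hence the condition $V<\infty$ cannot be deleted from Theorem \ref{main1}(2) or Theorem \ref{main2}(1). Moreover, for $\ell=L$ the bound $\alpha_\sharp$ cannot be multiplied by a constant larger than $C_0$.
\end{enumerate}

We do not determine the exact threshold for arbitrary stepsizes when $\alpha_\sharp<\alpha_*$. Nor do we claim that $\alpha_*$ is attained on every individual network. Table \ref{tab} compares the sufficient conditions.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.5}
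\begin{tabular}{|c|c|c|c|}
\hline
 & Costs & Stepsize & Range\\ \hline
\cite{YLY} & $\mathcal S(\mu,0,L)$ & constant & $\ab\le\alpha_L$\\ \hline
\cite{CK} & $\mathcal S(\mu,L,L)$ & non-increasing & $\ab<\frac{\mu(1-\beta)}{L(L+2\mu)}$\\ \hline
\cite{C} & $G_{\alpha_0}$ strongly convex & non-increasing & $\ab\le\min\{\alpha_L,\alpha_0\}$\\ \hline
Theorem \ref{main1} & $G_{\alpha_0}$ coercive & non-increasing & $\ab\le\min\{\alpha_L,\alpha_0\}$\\ \hline
Theorem \ref{main1} & $G_{\alpha_0}$ strongly convex & arbitrary & $\ab\le\min\{\alpha_L,\alpha_0\}$\\ \hline
Theorem \ref{main2} & $\mathcal S(\mu,\ell,L)$ & $V<\infty$ & $\ab<\alpha_*$, $\ab\le\alpha_L$\\ \hline
Theorem \ref{main2} & $\mathcal S(\mu,\ell,L)$ & arbitrary & $\ab<\min\{\alpha_*,\alpha_\sharp\}$\\ \hline
\end{tabular}
\medskip
\caption{Sufficient conditions for bounded iterates.}\label{tab}
\end{table}

The use of separate curvature bounds $\ell$ and $L$, and the role of their product, are known from the work of Allen-Zhu--Yuan \cite{AY} on variance reduction. See also \cite{LL} for decentralized methods other than DGD. The proof of Theorem \ref{thm-C} follows the minimizer of $G_\alpha$ as $\alpha$ varies, which is not possible without convexity. We use instead the energy $G_a/a$, as in \cite{ZY}, but we take $a$ to be a moving average of the past stepsizes and we bound the gradient by the energy itself.

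Section \ref{sec2} establishes the coercivity of $G_\alpha$ and the gradient bound. Section \ref{sec3} contains one-step estimates for $T_\alpha$. Theorems \ref{main1} and \ref{main2} are proved in Section \ref{sec4}, and Theorem \ref{main3} in Section \ref{sec5}.

\section{Properties of the function $G_\alpha$}\label{sec2}

Let $\bar x=\frac1m\sum_ix_i$, let $J\bx=(\bar x,\dots,\bar x)$, and let $J^\perp=I-J$. The maps $J$ and $J^\perp$ are orthogonal projections. We have $JW=WJ=J$ and
\begin{equation}\label{basic}
\|J^\perp W\bx\|\le\beta\|J^\perp\bx\|,\qquad
\frac{1-\lambda_2}{2}\|J^\perp\bx\|^2\le Q(\bx)\le\|J^\perp\bx\|^2 .
\end{equation}
If $0<a\le\alpha_L$, then $aL+1-\lambda_m\le2$, and so
\begin{equation}\label{descent}
G_a(\bx+\bd)\le G_a(\bx)+\langle\nabla G_a(\bx),\bd\rangle+\|\bd\|^2 .
\end{equation}
We write $H_a=G_a/a=\bF+Q/a$. This function is non-increasing in $a$.

The following criterion for coercivity involves only the growth of the costs. Its proof passes to dual variables, as in Toland's duality for differences of convex functions \cite{T}.

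\begin{thm}\label{thm-coer}
Let $0<\mu<L$, $\ell\ge0$ and $C\in\R$. Suppose that for all $z\in\R^n$ and all $i$,
\begin{equation}\label{growth}
f(z)\ge\frac\mu2\|z\|^2-C,\qquad f_i(z)\ge-\frac\ell2\|z\|^2-C .
\end{equation}
Let $\alpha>0$ and $\rho=(1-\lambda_2)/\alpha$. If $\mu\rho>\ell L$, then
\[
H_\alpha(\bx)\ge\frac{\mu\rho-\ell L}{2(L+\rho)}\|\bx\|^2-mC .
\]
Consequently, for costs in $\mathcal S(\mu,\ell,L)$, the function $G_\alpha$ is coercive whenever $0<\alpha<\alpha_*$.
\end{thm}

\begin{proof}
The functions $\psi_i=\frac L2\|\cdot\|^2-f_i-C$ are convex. Fix $\bx$ and put
\[
g_i=\nabla\psi_i(x_i),\qquad c_i=\langle g_i,x_i\rangle-\psi_i(x_i),\qquad c=\sum_{i}c_i .
\]
Convexity gives $\langle g_i,z\rangle-c_i\le\psi_i(z)$ for all $z$. By \eqref{growth},
\[
\langle g_i,z\rangle-c_i\le\frac{L+\ell}{2}\|z\|^2,\qquad
\langle\bar g,z\rangle-\frac cm\le\frac{L-\mu}{2}\|z\|^2 .
\]
We optimize each inequality over $z$ and sum the first over $i$. This yields
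\[
\|\bg\|^2\le2(L+\ell)c,\qquad \|J\bg\|^2\le2(L-\mu)c .
\]
Define
\begin{equation}\label{S}
S=\frac{L-\mu}{L}+\frac{\ell+\mu}{L+\rho}=1-\frac{\mu\rho-\ell L}{L(L+\rho)} .
\end{equation}
Then
\[
\frac{\|J\bg\|^2}{L}+\frac{\|J^\perp\bg\|^2}{L+\rho}
=\Big(\frac1L-\frac1{L+\rho}\Big)\|J\bg\|^2+\frac{\|\bg\|^2}{L+\rho}\le2cS .
\]
With $N=L\|J\bx\|^2+(L+\rho)\|J^\perp\bx\|^2$, the Cauchy--Schwarz inequality gives
$\langle\bg,\bx\rangle\le\sqrt{2cSN}\le c+SN/2$.
Since $\bF(\bx)+mC=\frac L2\|\bx\|^2-\langle\bg,\bx\rangle+c$, we obtain from \eqref{basic}
\[
H_\alpha(\bx)+mC\ge\frac N2-\langle\bg,\bx\rangle+c\ge\frac{1-S}{2}N\ge\frac{(1-S)L}{2}\|\bx\|^2 .
\]
This is the stated inequality.

For the last assertion, choose $\mu'\in(0,\mu)$ and $\ell'>\ell$ with $\mu'\rho>\ell'L$. Costs in $\mathcal S(\mu,\ell,L)$ satisfy \eqref{growth} with $\mu',\ell'$ and some $C$, because the change of constants absorbs the linear terms.
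\end{proof}

Next we bound the local gradients by the energy. The individual costs need not be bounded below.

\begin{lem}\label{lem-grad}
Suppose that $G_{\alpha_0}\ge0$ and $0<\ab<\alpha_0$. Let $\Lambda=L+2/(\alpha_0-\ab)$. Then
\[
\|\nabla\bF(\bx)\|^2\le2\Lambda H_a(\bx)\qquad\text{for all }\bx\text{ and all }0<a\le\ab .
\]
\end{lem}

\begin{proof}
As $Q$ is a nonnegative quadratic form,
\[
\frac{Q(\bx+\by)}{\alpha_0}\le\frac{Q(\bx)}{\ab}+\frac{Q(\by)}{\alpha_0-\ab}.
\]
Together with $Q(\by)\le\|\by\|^2$ and the $L$-smoothness of $\bF$, this gives
\[
0\le H_{\alpha_0}(\bx+\by)\le H_{\ab}(\bx)+\langle\nabla\bF(\bx),\by\rangle+\frac\Lambda2\|\by\|^2 .
\]
Take $\by=-\nabla\bF(\bx)/\Lambda$ and use $H_{\ab}\le H_a$.
\end{proof}

\section{Contraction properties of the map $T_\alpha$}\label{sec3}

To handle arbitrary stepsizes we will use the identity
\begin{equation}\label{comb}
T_\alpha=\theta\,T_{\ab}+(1-\theta)W,\qquad\theta=\alpha/\ab\in[0,1].
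\end{equation}
It reduces matters to the single map $T_{\ab}$. We begin with a strongly convex $G_a$. At the endpoint $a=\alpha_L$ the map $T_a$ need not be a strict contraction, but $JT_a$ still is. The proof uses the mean Hessian, a standard device applied to DGD in \cite{LM}.

\begin{lem}\label{lem-sc}
Let $0<a\le\alpha_L$ and let $G_a$ be $\sigma$-strongly convex. Put $\epsilon=\sigma(1-\lambda_m)>0$. Then
\[
\|T_a\bx-T_a\by\|\le\|\bx-\by\|,\qquad \|J(T_a\bx-T_a\by)\|^2\le(1-\epsilon)\|\bx-\by\|^2 .
\]
\end{lem}

\begin{proof}
Mollifying $\bF$ preserves its $L$-smoothness and the $\sigma$-strong convexity of $G_a$, and the gradients converge pointwise. So we may assume that $\bF\in C^2$. Then $T_a\bx-T_a\by=M(\bx-\by)$ for the symmetric matrix
\[
M=W-a\int_0^1\nabla^2\bF(\by+s(\bx-\by))\,ds ,
\]
which satisfies $-I\preceq W-aLI\preceq M\preceq(1-\sigma)I$. This proves the first inequality.

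It also gives $(I+M)((1-\sigma)I-M)\succeq0$, that is, $M^2\preceq(1-\sigma)I-\sigma M$. For a unit vector $v$ with $Jv=v$ we have $\langle v,Mv\rangle\ge1-aL\ge-\lambda_m$. Hence $\|Mv\|^2\le1-\epsilon$, and $\|JM\|^2=\|MJ\|^2\le1-\epsilon$.
\end{proof}

In the rest of this section the costs belong to $\mathcal S(\mu,\ell,L)$ and are normalized by
\begin{equation}\label{norm}
\nabla f_i(0)=0\qquad(1\le i\le m).
\end{equation}
Now $T_\alpha$ may expand the distance between two points, so we estimate only the distance to the origin. Put
\[
c=\frac{L-\ell}{2},\qquad r=\frac{L+\ell}{2},\qquad \nu=\frac{\mu-c}{r}\in(-1,1),\qquad
\phi_i=\frac1r\Big(f_i-\frac c2\|\cdot\|^2\Big).
\]
The curvature bounds on $f_i$ become
\begin{equation}\label{twosided}
|\phi_i(z)-\phi_i(x)-\langle\nabla\phi_i(x),z-x\rangle|\le\tfrac12\|z-x\|^2 ,
\end{equation}
and the average $\phi=\frac1m\sum_i\phi_i$ satisfies $\langle\nabla\phi(z),z\rangle\ge\nu\|z\|^2$.

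The difficulty is that this last inequality concerns gradients at a common point, whereas DGD evaluates them at different points. We overcome it by averaging \eqref{twosided}, in the spirit of the inexact oracles of \cite{DGN,JXM}, at two suitably chosen points of one ray.

\begin{lem}\label{lem-ray}
Let $\bx\in\R^{mn}$ and $h_i=\nabla\phi_i(x_i)$. Then $\|\bh\|\le\|\bx\|$, and for $0\le\tau\le1$,
\[
\|J(\bx-\tau\bh)\|^2\le(1-2\nu\tau+\tau^2)\|\bx\|^2 .
\]
\end{lem}

\begin{proof}
By \eqref{twosided}, $\phi_i+\frac12\|\cdot\|^2$ is convex and $2$-smooth. Cocoercivity of its gradient \cite[Theorem 2.1.5]{N}, applied at $x_i$ and $0$, says that $\|h_i+x_i\|^2\le2\langle h_i+x_i,x_i\rangle$. Thus $\|h_i\|\le\|x_i\|$.

For $w\in\R^n$ let $z_\pm=(1\pm\tau)w$. Since $1-\tau\ge0$,
\[
\phi(z_+)-\phi(z_-)=\int_{1-\tau}^{1+\tau}\langle\nabla\phi(sw),w\rangle\,ds\ge2\nu\tau\|w\|^2 .
\]
On the other hand, using \eqref{twosided} twice with $x=x_i$,
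\begin{align*}
\phi_i(z_+)-\phi_i(z_-)&\le2\tau\langle h_i,w\rangle+\tfrac12\|z_+-x_i\|^2+\tfrac12\|z_--x_i\|^2\\
&=2\tau\langle h_i,w\rangle+\|w-x_i\|^2+\tau^2\|w\|^2 .
\end{align*}
We average over $i$ and compare the two estimates. With $N=1-2\nu\tau+\tau^2>0$, we get
\[
2\langle w,\bar x-\tau\bar h\rangle-N\|w\|^2\le\frac1m\|\bx\|^2 .
\]
The choice $w=(\bar x-\tau\bar h)/N$ gives $m\|\bar x-\tau\bar h\|^2\le N\|\bx\|^2$, as required.
\end{proof}

\begin{thm}\label{thm-contr}
Assume \eqref{norm} and $0<\ab<\min\{\alpha_*,\alpha_\sharp\}$. Then \eqref{kappa} has a unique root $\kappa\in(0,\mu)$. It satisfies $\kappa\ab<1$, and
\[
\|T_{\ab}\bx\|\le(1-\kappa\ab)\|\bx\|\qquad\text{for all }\bx .
\]
\end{thm}

\begin{proof}
The assumption on $\ab$ is equivalent to $\gamma\mu>\ab\ell L$, and in particular $\gamma>0$. The difference of the two sides of \eqref{kappa} is a quadratic polynomial in $\kappa$ which is positive at $0$ and negative at $\mu$. So it has exactly one root between them. Put
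\[
a=1-\ab c,\qquad b=a-\gamma,\qquad \varrho=1-\kappa\ab,\qquad e=\varrho-b=\gamma+\ab(c-\kappa).
\]
Then $b=\max\{\lambda_2-\ab c,\ \ab c-\lambda_m\}\ge0$ is the norm of $W-\ab cI$ on the range of $J^\perp$. Also
\[
e+\ab r=\gamma+\ab(L-\kappa)>\gamma,\qquad e-\ab r=\gamma-\ab(\ell+\kappa)>0 ,
\]
where the last inequality follows from \eqref{kappa} and $\mu<L$. Hence $e>0$, $\varrho>0$, $2e-\gamma>0$, and $\tau:=\ab r/e\in(0,1)$. Multiplying the two displayed identities and using \eqref{kappa}, we find
\[
e^2-\ab^2r^2=\gamma\big(\gamma+\ab(2c-\kappa-\mu)\big)=\gamma(e-\nu\ab r).
\]
Thus $e(1-\tau^2)=\gamma(1-\nu\tau)$, or equivalently
\begin{equation}\label{tauid}
\gamma(1-2\nu\tau+\tau^2)=(2e-\gamma)(1-\tau^2).
\end{equation}

Let $\bh$ be as in Lemma \ref{lem-ray}, and put $\by=\tau\bh$, $X=J\bx$ and $Y=J\by$. Then $T_{\ab}\bx=(W-\ab cI)\bx-e\by$. By the Cauchy--Schwarz inequality, $b+e=\varrho$ and $\|\by\|\le\tau\|\bx\|$,
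\begin{equation}\label{split}
\begin{split}
\|T_{\ab}\bx\|^2&\le\|aX-eY\|^2+\big(b\|J^\perp\bx\|+e\|J^\perp\by\|\big)^2\\
&\le\|aX-eY\|^2+\varrho\big(b\|J^\perp\bx\|^2+e\|J^\perp\by\|^2\big)\\
&\le\varrho(b+e\tau^2)\|\bx\|^2+B,
\end{split}
\end{equation}
where $B=\|aX-eY\|^2-\varrho b\|X\|^2-\varrho e\|Y\|^2$. Substituting $a=b+\gamma$ and $\varrho=b+e$, and comparing the coefficients of $\|X\|^2$, $\langle X,Y\rangle$ and $\|Y\|^2$, one verifies the identity
\[
(2e-\gamma)B=\varrho e\gamma\|X-Y\|^2-(2b+\gamma)\|(e-\gamma)X+eY\|^2 .
\]
We drop the last term and apply Lemma \ref{lem-ray} and \eqref{tauid}. This gives $B\le\varrho e(1-\tau^2)\|\bx\|^2$. By \eqref{split}, $\|T_{\ab}\bx\|^2\le\varrho(b+e)\|\bx\|^2=\varrho^2\|\bx\|^2$.
\end{proof}

\section{Boundedness of the iterates}\label{sec4}

We first prove the energy estimate for stepsizes of finite variation.

\begin{lem}\label{lem-energy}
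Suppose that $G_{\alpha_0}$ is bounded below, $\ab<\alpha_0$, $\ab\le\alpha_L$ and $V<\infty$. Then $G_{\alpha_0}(\bx(t))$ and $\|\nabla\bF(\bx(t))\|$ are bounded. The bounds depend on the stepsize only through $\ab$ and $V$.
\end{lem}

\begin{proof}
After adding a constant to $f_1$, we may assume that $G_{\alpha_0}\ge0$. Let $q=\max\{\beta,1/2\}$ and define
\[
a_0=\ab,\qquad a_{t+1}=qa_t+(1-q)\alpha(t),\qquad\delta_t=|a_t-\alpha(t)| .
\]
Then $0<a_t\le\ab$ and $a_t\le2a_{t+1}$, and
\[
|a_{t+1}-a_t|=(1-q)\delta_t,\qquad|a_{t+1}-\alpha(t)|=q\delta_t .
\]
Hence $\delta_{t+1}\le q\delta_t+|\alpha(t+1)-\alpha(t)|$. Since $\delta_0\le\ab$, it follows that
\begin{equation}\label{sumdelta}
\sum_{t\ge0}\delta_t\le\frac{\ab+V}{1-q}.
\end{equation}

Let $E_t=H_{a_t}(\bx(t))$. With $\Lambda$ as in Lemma \ref{lem-grad}, define a non-decreasing sequence $M_t\ge0$ by
\[
M_t^2=\max\big\{\|\bx(0)\|^2/\ab^2,\ 2\Lambda E_0,\dots,2\Lambda E_t\big\}.
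\]
That lemma gives $\|\nabla\bF(\bx(t))\|\le M_t$. By \eqref{basic},
$\|J^\perp\bx(t+1)\|\le q\|J^\perp\bx(t)\|+\alpha(t)M_t$,
and induction yields
\begin{equation}\label{cons}
\|J^\perp\bx(t)\|\le\frac{a_tM_t}{1-q}.
\end{equation}
The increment $\bd=\bx(t+1)-\bx(t)$ therefore satisfies
\[
\|\bd\|\le2\|J^\perp\bx(t)\|+\alpha(t)M_t\le\Big(\frac{2a_t}{1-q}+\alpha(t)\Big)M_t\le\frac{2a_{t+1}M_t}{q(1-q)} .
\]

We estimate $E_{t+1}-E_t$ in two parts. By \eqref{T},
\[
\nabla G_{a_{t+1}}(\bx(t))=-\bd+(a_{t+1}-\alpha(t))\nabla\bF(\bx(t)).
\]
When this is inserted in \eqref{descent}, the terms $\|\bd\|^2$ cancel, and we obtain
\[
H_{a_{t+1}}(\bx(t+1))-H_{a_{t+1}}(\bx(t))\le\frac{q\delta_tM_t\|\bd\|}{a_{t+1}}\le\frac{2\delta_tM_t^2}{1-q}.
\]
Next, by \eqref{basic} and \eqref{cons},
\[
H_{a_{t+1}}(\bx(t))-H_{a_t}(\bx(t))\le\frac{(1-q)\delta_t}{a_ta_{t+1}}\cdot\frac{a_t^2M_t^2}{(1-q)^2}\le\frac{2\delta_tM_t^2}{1-q}.
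\]
Adding these gives $E_{t+1}\le E_t+4\delta_tM_t^2/(1-q)$. Consequently
$M_{t+1}^2\le\big(1+\frac{8\Lambda\delta_t}{1-q}\big)M_t^2$, and by \eqref{sumdelta},
\[
M_t^2\le M_0^2\exp\Big(\frac{8\Lambda(\ab+V)}{(1-q)^2}\Big).
\]
The lemma follows, because $0\le H_{\alpha_0}(\bx(t))\le E_t\le M_t^2/(2\Lambda)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main1}]
Case (2) follows from Lemma \ref{lem-energy} and coercivity.

In case (1), suppose first that $\alpha(t_0)<\alpha_0$ for some $t_0$. Then case (2) applies from time $t_0$ on. Otherwise $\alpha(t)\equiv\alpha_0\le\alpha_L$. By \eqref{T} and \eqref{descent}, $G_{\alpha_0}(\bx(t))$ is then non-increasing, and coercivity gives the claim.

In case (3) we construct a bounded convex set that is invariant under every step. The function
$G_{\ab}=\frac{\ab}{\alpha_0}G_{\alpha_0}+(1-\frac{\ab}{\alpha_0})Q$
is strongly convex. Its minimizer $\bp$ satisfies $T_{\ab}\bp=\bp$. Take $\epsilon$ from Lemma \ref{lem-sc} with $a=\ab$, and set
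\[
R_0=\frac{\|W\bp-\bp\|}{1-\beta},\qquad R^2=\max\Big\{\frac{R_0^2}{\epsilon},\ \|\bx(0)-\bp\|^2+R_0^2\Big\},
\]
\[
K=\big\{\bx:\ \|\bx-\bp\|^2\le R^2,\ \ \|J(\bx-\bp)\|^2\le R^2-R_0^2\big\}.
\]
The set $K$ is convex and contains $\bx(0)$. Since $(1-\epsilon)R^2\le R^2-R_0^2$, Lemma \ref{lem-sc} gives $T_{\ab}K\subset K$.

For $\bx\in K$ we have $J(W\bx-\bp)=J(\bx-\bp)$ and
\[
\|J^\perp(W\bx-\bp)\|\le\beta\|J^\perp(\bx-\bp)\|+(1-\beta)R_0\le\max\{\|J^\perp(\bx-\bp)\|,R_0\}.
\]
Hence $\|W\bx-\bp\|^2\le\max\{\|\bx-\bp\|^2,\ \|J(\bx-\bp)\|^2+R_0^2\}\le R^2$, so $WK\subset K$. By \eqref{comb} and convexity, $T_\alpha K\subset K$ for every $\alpha\in[0,\ab]$. Thus $\bx(t)\in K$ for all $t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main2}]
For (1), choose $\alpha_0\in(\ab,\alpha_*)$. Then $G_{\alpha_0}$ is coercive by Theorem \ref{thm-coer}, and Theorem \ref{main1}(2) applies.

For (2), let $\tilde f_i(x)=f_i(x_*+x)-\langle\nabla f_i(x_*),x\rangle$. These costs lie in $\mathcal S(\mu,\ell,L)$ and satisfy \eqref{norm}. If $\tilde T_\alpha$ denotes the corresponding map, then
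\[
\bx(t+1)-\bx_*=\tilde T_{\alpha(t)}(\bx(t)-\bx_*)-\alpha(t)\nabla\bF(\bx_*).
\]
Theorem \ref{thm-contr}, the identity \eqref{comb} and $\|W\|=1$ give $\|\tilde T_\alpha\bx\|\le(1-\kappa\alpha)\|\bx\|$ for $0\le\alpha\le\ab$. This proves \eqref{onestep}. The uniform bound follows by induction, since $0<\kappa\alpha(t)<1$.
\end{proof}

\begin{rem}
Both parts of Theorem \ref{main2} hold more generally. The proof of (1) applies to all $L$-smooth costs satisfying \eqref{growth}, so $f$ need not be convex. In (2), $W$ may be replaced by time-varying nonsymmetric doubly stochastic matrices $W(t)$ with $\|W(t)-J\|\le\beta$, provided that
\[
\ab<\frac{\mu(1-\beta)}{\ell L+\mu(L-\ell)} .
\]
Indeed, take $\gamma=1-\beta-\ab(L-\ell)$ in \eqref{kappa}. Then $b=\beta+\ab c$ bounds the norm of $W(t)-\ab cI$ on the range of $J^\perp$. Apart from this bound, the proof uses only $JW(t)=W(t)J=J$ and $\|W(t)\|\le1$.
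\end{rem}

\section{Examples showing sharpness}\label{sec5}

The first construction extends the two-agent example of \cite[Section 4.1]{CK}, which treats $\ell=L-2\mu$.

\begin{proof}[Proof of Theorem \ref{main3}(1)]
Let $U$ be an $m\times d$ matrix whose columns form an orthonormal basis of the eigenspace of $\lambda_2$. The projection $UU^T$ commutes with the symmetries of $W$, so its diagonal is constant. Each row of $U$ therefore has squared norm $d/m$. Let $v_i\in\R^d$ be the $i$-th row multiplied by $\sqrt{m(\ell+\mu)/d}$. Then
\[
\|v_i\|^2=\ell+\mu,\qquad\sum_iv_i=0,\qquad\frac1m\sum_iv_iv_i^T=\frac{\ell+\mu}{d}I_d,\qquad\sum_jw_{ij}v_j=\lambda_2v_i .
\]
In dimension $n=d+1$, put $\xi_i=(\sqrt{L-\mu},v_i)$ and $A_i=LI-\xi_i\xi_i^T$. The eigenvalues of $A_i$ are $-\ell$ and $L$, and
\[
\frac1m\sum_iA_i=\operatorname{diag}\Big(\mu,\ \Big(L-\frac{\ell+\mu}{d}\Big)I_d\Big)\succeq\mu I .
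\]

Let $\rho=(1-\lambda_2)/\alpha$ and let $S$ be given by \eqref{S}. The assumption $\alpha\ge\alpha_*$ means that $S\ge1$. Consider
\[
M=I-W+\alpha\operatorname{diag}(A_1,\dots,A_m),\qquad y_i=\Big(\frac{\sqrt{L-\mu}}{L},\ \frac{v_i}{L+\rho}\Big).
\]
We have $\langle\xi_i,y_i\rangle=S$ and $(M\by)_i=\alpha(1-S)\xi_i$. Hence $\langle\by,M\by\rangle=\alpha mS(1-S)\le0$. So the symmetric matrix $M$ has an eigenvector $\bp\ne0$ with an eigenvalue $-\omega\le0$.

The costs $f_i(x)=\frac12\langle x,A_ix\rangle-\langle p_i,x\rangle$ belong to $\mathcal S(\mu,\ell,L)$, and DGD becomes $\bx(t+1)=(I-M)\bx(t)+\alpha\bp$. From $\bx(0)=0$ we get $\bx(t)=\alpha\sum_{s<t}(1+\omega)^s\bp$, which is unbounded.
\end{proof}

The second construction combines two schedules. An alternating stepsize resonates with the negative eigenvalue of $W$ and moves the average outwards. Widely spaced small steps then move it part of the way back, to a point where the procedure can be repeated at twice the scale.

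\begin{proof}[Proof of Theorem \ref{main3}(2)]
Here $\lambda_2=\lambda_m=-\beta$ with $1/2\le\beta<1$. It suffices to find absolute constants $L_0,\mu_0$ and, for each $\mu\le\mu_0$, an example with $L=L_0$ and $\alpha(t)\le3\mu(1-\beta)$. Indeed, multiplying the costs and dividing the stepsizes by $L/L_0$ leaves the iterates unchanged. This gives the general case with $c_0=\mu_0/L_0$ and $C_0=3L_0^2$.

\smallskip
\emph{Step 1: the costs.} Identify $\R^2$ with $\mathbb C$. Let $\Gamma$ be the segment from $1$ to $-1+6\ii$, whose midpoint is $3\ii$. The functional $3\operatorname{Re}x+\operatorname{Im}x$ equals $3$ on $\Gamma$, is at most $2$ on $2\ii\Gamma$, and equals $-12$ on $(2\ii)^2\Gamma$. Moreover $3/\sqrt{10}\le|x|\le\sqrt{37}$ on $\Gamma$, and $8\cdot3/\sqrt{10}>\sqrt{37}$. Write $\Gamma_s$ for the open $s$-neighborhood of $\Gamma$. These facts allow us to fix $\delta\in(0,1/10)$ so that the sets $(2\ii)^j\Gamma_{5\delta}$, $j\in\mathbb Z$, are pairwise disjoint.

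Fix a real function $h_0\in C_c^\infty(\Gamma_{5\delta})$ that equals $\frac12|x-6\ii|^2$ on $\Gamma_{4\delta}$. Define
\[
h(x)=\sum_{j\in\mathbb Z}4^jh_0\big((2\ii)^{-j}x\big),\qquad
f_1=\frac\mu2|\cdot|^2+h,\qquad f_2=\frac\mu2|\cdot|^2-h .
\]
Away from $0$, the function $h$ is smooth and its Hessian is bounded by $\sup\|\nabla^2h_0\|$. Also $h=O(|x|^2)$ and $\nabla h=O(|x|)$. Let $L_0=1+\sup\|\nabla^2h_0\|$ and $\mu\le\mu_0:=\delta/21$. Then $f_1$ and $f_2$ are $L_0$-smooth on all of $\R^2$. Since $h(2\ii x)=4h(x)$, every $T_\alpha$ commutes with multiplication by $2\ii$.

We describe a state by $(z,y)\in\mathbb C^2$, where $x_1=z+y$ and $x_2=z-y$. Let $\mathcal B$ be the open ball of radius $\delta$ about $(1,0)$. Let $\mathcal U$ be the set of states that can be taken into $2\ii\mathcal B$ by finitely many steps with sizes in $[0,3\mu(1-\beta)]$. The set $\mathcal U$ is open, and it contains every state that can be taken into $\mathcal U$ by such steps. We will show that $\mathcal B\subset\mathcal U$.

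\smallskip
\emph{Step 2: moving inwards.} Steps of size zero send $(z,y)$ to $(z,(-\beta)^sy)$, which tends to $(z,0)$. Thus $(z,0)\in\mathcal U$ implies $(z,y)\in\mathcal U$ for all $y$. A step of size $\alpha'$ sends $(z,0)$ to a state with first component $(1-\alpha'\mu)z$. Choose an integer $N$ so large that the number $\alpha'$ defined by $1-\alpha'\mu=(2/3)^{1/N}$ is an admissible stepsize. Starting from $(2\ii,0)\in\mathcal U$ and using these two observations $N$ times, we find that
\begin{equation}\label{inward}
(3\ii,y)\in\mathcal U\qquad\text{for all }y\in\mathbb C .
\end{equation}

\smallskip
\emph{Step 3: moving outwards.} Let
\[
\alpha=\frac{\mu(1-\beta^2)}{\beta(1+\mu^2)} .
\]
As $\beta\ge1/2$, we have $\alpha<3\mu(1-\beta)$ and $\alpha<\mu(1+\beta)$. Since $\mu<1/10$, we also have $\alpha(1+\mu)<1-\beta$. If $z\pm y\in\Gamma_{4\delta}$, then a step of size $\alpha$ followed by a step of size zero acts as the affine map
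\[
\Phi(z,y)=\big(z-\alpha(\mu z+y),\ \ \beta^2y+\alpha\beta(\mu y+z-6\ii)\big).
\]
By the choice of $\alpha$, this map fixes $(3\ii,-3\ii\mu)$. Its linear part is $\operatorname{diag}(1,-\beta)M$, where
\[
M=\begin{pmatrix}1-\alpha\mu&-\alpha\\-\alpha&-\beta-\alpha\mu\end{pmatrix}.
\]
The matrix $I-M$ has positive diagonal and determinant $\alpha(\mu(1+\beta+\alpha\mu)-\alpha)>0$. The matrix $I+M$ has positive diagonal and is strictly diagonally dominant. Both are therefore positive definite, and $\|M\|<1$. Hence, for $(z_0,y_0)\in\mathcal B$, the iterates $(z_s,y_s)=\Phi^s(z_0,y_0)$ converge to $(3\ii,-3\ii\mu)$.

We check that these iterates stay in the region where $\Phi$ agrees with DGD. The initial deviation from the fixed point is $(1-3\ii,0)$ plus a vector of norm at most $\delta+3\mu\le2\delta$. The powers of the linear part are real matrices of norm at most one. So $z_s$ is within $2\delta$ of a point $3\ii+\theta_s(1-3\ii)$ with $\theta_s\in[-1,1]$, and this point lies on $\Gamma$. In particular $|z_s-6\ii|\le7$. Using $\beta+\alpha\mu\le1$, we get
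\[
|y_{s+1}|\le\beta(\beta+\alpha\mu)|y_s|+7\alpha\le\beta|y_s|+21\mu(1-\beta)\le\beta|y_s|+(1-\beta)\delta .
\]
Thus $|y_s|\le\delta$ and $z_s\pm y_s\in\Gamma_{4\delta}$ for all $s$, so the $(z_s,y_s)$ are states of DGD. By \eqref{inward} they eventually enter the open set $\mathcal U$. This proves $\mathcal B\subset\mathcal U$.

\smallskip
\emph{Step 4: iteration.} We have shown that each state in $\mathcal B$ is taken into the open set $2\ii\mathcal B$ by finitely many admissible steps. By continuity, the steps of size zero can be replaced by small positive ones. By the symmetry in Step 1, each state in $(2\ii)^j\mathcal B$ can likewise be taken into $(2\ii)^{j+1}\mathcal B$. We start at $(1,0)$ and concatenate these finite schedules for $j=0,1,2,\dots$. The resulting sequence visits every $(2\ii)^j\mathcal B$, and so it is unbounded.
\end{proof}

\end{document}
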